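\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\pmo}{\{-1,1\}}

\title{Sequential Two-Sample and Independence Testing under Arbitrary Drift:\\ When Can the Oracle Classifier Be Matched?}
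\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classifier-based sequential tests for independent observations whose distributions may change arbitrarily from round to round. Podkopaev and Ramdas bounded the wealth growth of an oracle that knows a good classifier, and proved that a practical test is consistent if its learning algorithm is assumed to beat chance. We remove this assumption and determine exactly for which classes of classifiers the oracle can be matched under drift. One test attains the growth rate of every oracle in a class if and only if the class shatters no infinite VCL tree. A predictive test, which bets on each label before seeing it, can do so if and only if the class shatters no infinite Littlestone tree. For countable unions of closed classes, a consistent test exists if and only if no infinite sequence is shattered. The three conditions are distinct. In particular, for thresholds, halfspaces, decision trees and ReLU classifiers, every predictive test has only trivial power against some drifting alternative that a fixed classifier detects, while a test that refits past data attains the oracle rate against all of them. We prove the same characterization for independence testing.
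\end{abstract}

\tableofcontents

\section{Introduction}

A classifier that tells two samples apart is evidence that their distributions differ. Podkopaev and Ramdas~\cite{PR} turned this into a sequential test, Seq-C-2ST, in which a learning algorithm predicts the source of each new observation and a gambler bets on the prediction. Their analysis of i.i.d.\ data has two parts. An oracle who knows the best classifier $g_\star$ in a class gains log-wealth at rate at least $(1/2-R_{\mathrm m}(g_\star))^2$, where $R_{\mathrm m}$ is the misclassification risk, or at least a quarter of the expected margin if the squared risk is used \cite[Theorem~1]{PR}. The practical test is consistent provided that the learned predictors beat chance on average \cite[Theorem~2]{PR}.

For i.i.d.\ data the gap between these two statements has been closed. Lh\'eritier and Cazals~\cite{LC} had already obtained consistency from universal predictors. Waudby-Smith et al.~\cite{WSJ} showed how to choose the stakes optimally, and Ramdas~\cite{R1} attained the best possible rate, the Jensen--Shannon divergence, on every standard Borel space. A general criterion for testability in i.i.d.\ models is given in~\cite{R2}.

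Less is known when the distributions drift. Betting tests keep their level in that case \cite{SR,SKIT,PR}, which is one of the main reasons to use them. The power guarantees that we know of, due to Shekhar and Ramdas~\cite{SR} and Durand and Wintenberger~\cite{DW}, require a prediction strategy with small regret. This is again a condition on a learning algorithm. We ask when the mere existence of a good classifier suffices, and we give necessary and sufficient conditions.

\paragraph{Problem Setup.} Let $\cZ$ be a Polish space.

\begin{definition}[Two-sample testing under drift]\label{def:stream}
A \emph{stream} is a sequence of independent pairs $((Z_t,W_t))_{t\ge1}$ in which $W_t$ is uniform on $\pmo$, and $Z_t$ has law $P_t$ given $W_t=1$ and law $Q_t$ given $W_t=-1$. The null hypothesis is $H_0$: $P_t=Q_t$ for all $t$.
\end{definition}

No relation between the laws at different times is assumed. Constant $P_t$ and $Q_t$ give the setting of \cite[Definition~1]{PR}. A \emph{class} is a family $\cG=\{g_\theta:\theta\in\Theta\}$ of functions $\cZ\to[-1,1]$, where $\Theta$ is a nonempty Polish space and $(\theta,z)\mapsto g_\theta(z)$ is Borel. Its alternative consists of the streams on which one of its members beats chance:
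\begin{equation}\label{eq:alt}
H_1(\cG):\quad \liminf_{t\to\infty} m_t(g)>0\ \text{ for some } g\in\cG,
\qquad m_t(g):=\frac1t\sum_{i=1}^t\E[W_i\,g(Z_i)].
\end{equation}
A level-$\alpha$ test is a stopping time $\tau$ with $\Prob(\tau<\infty)\le\alpha$ under every null stream. It is \emph{consistent} if $\Prob(\tau<\infty)=1$ under every stream in $H_1(\cG)$. Procedures are required to be universally measurable. They may use fresh external randomness in each round.

\paragraph{Testing by Betting, with and without Prediction.} An \emph{e-process} is a nonnegative adapted process $(\cK_t)_{t\geq0}$ with $\E\cK_\tau\le1$ for every null stream and every bounded stopping time $\tau$. It yields the level-$\alpha$ test $\tau_\alpha=\inf\{t:\cK_t\ge1/\alpha\}$. A \emph{test supermartingale} is a nonnegative process with $\cK_0\le 1$ that is a supermartingale under every null stream, in the filtration that reveals one round at a time. The main examples are the \emph{predictive} wealth processes
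\begin{equation}\label{eq:pred}
\cK_0=1,\qquad \cK_t=\cK_{t-1}\bigl(1+W_t\,g_t(Z_t)\bigr),
\end{equation}
where $g_t:\cZ\to[-1,1]$ is any function chosen from the first $t-1$ rounds. We absorb the betting fraction into $g_t$, so Seq-C-2ST has this form whatever learning algorithm it runs.

We use one more kind of e-process. Under $H_0$ the labels are fair coins that are independent of the \emph{entire} sequence $(Z_t)$. One may therefore choose candidate classifiers after looking at $Z_1,\dots,Z_t$ and score them on all the labels $W_1,\dots,W_t$. Any nonnegative, nondecreasing adapted process whose limit has null expectation at most one is an e-process, and our refitting tests are of this kind.

\paragraph{Contributions.} In Section~\ref{sec:2st} we characterize the classes for which the oracle growth rate is attainable (Theorem~\ref{thm:growth}), those for which it is attainable by prediction (Theorem~\ref{thm:pred}) and, under a closedness condition that cannot be dropped, those for which a consistent test exists (Theorem~\ref{thm:cons}). Corollary~\ref{cor:all} gives a single test that has the new guarantee under drift together with the known i.i.d.\ guarantees. Section~\ref{sec:it} treats independence testing.

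Several of our tools come from learning theory. Infinite Littlestone and VCL trees, and the use of Gale--Stewart games to produce forbidden label patterns, are due to Bousquet et al.~\cite{BHMHY}. The closest analogue of Theorems~\ref{thm:growth} and~\ref{thm:pred} is the work of Hanneke and Wang~\cite{HW}. They show that these two trees govern binary online learning by rules that may, and that may not, depend on the law of the instances. We need real-valued trees, in the style of~\cite{RST}, in which each whole branch is realized by one classifier, a requirement also considered by Lu~\cite{Lu}. To handle them we use the unfolding technique of descriptive set theory \cite[Section~21]{Kechris}, and we enumerate the possible histories of a learner as in~\cite{BPS}. Theorem~\ref{thm:cons} shows that testing remains possible beyond the boundary for learning found in~\cite{HW}. Its proof rests on Rosenthal's dichotomy~\cite{Rosenthal}, whose relevance to uniform laws of large numbers is well known; see~\cite{vH}. That e-processes can succeed where test supermartingales fail was shown for the exchangeability null in~\cite{RRLK}.

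\section{Classification-based Two-Sample Testing under Drift}\label{sec:2st}

\paragraph{Oracle Test.} An oracle who knows a classifier $g$ and a betting fraction $\lambda\in[0,1)$ has wealth $\cK_t^{g,\lambda}=\prod_{i\le t}(1+\lambda W_i g(Z_i))$. On a given stream, the best oracle rate is
\[
\Gamma(\cG):=\sup_{g\in\cG}\ \sup_{\lambda\in[0,1)}\ \liminf_{t\to\infty}\frac1t\,\E\log\cK_t^{g,\lambda}.
\]
We first relate it to the usual risks. Put $\kl(R)=\log2+R\log R+(1-R)\log(1-R)$ for $R\le1/2$ and $\kl(R)=0$ for $R>1/2$. Let $b_t(z)=\E[W_t\mid Z_t=z]$ be the Bayes predictor in round $t$. The Jensen--Shannon divergence is $\JS(P_t,Q_t)=\E\log(1+W_tb_t(Z_t))$. The following facts are proved by standard arguments. All proofs for this section are in Appendix~\ref{app:2st}.

\begin{proposition}\label{prop:rates}
A stream belongs to $H_1(\cG)$ if and only if $\Gamma(\cG)>0$. Moreover:
\begin{enumerate}[itemsep=0em]
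\item If $g\in\cG$ is $\pmo$-valued and $R=\limsup_t \frac1t\sum_{i\le t}\Prob(g(Z_i)\ne W_i)<1/2$, then $\Gamma(\cG)\ge\kl(R)\ge2(1/2-R)^2$.
\item If the stream is i.i.d., $\cG$ is closed under multiplication by constants in $[0,1]$, and $g_\star$ minimizes $\E(g(Z)-W)^2$ over $\cG$, then $\Gamma(\cG)\ge(1-\log2)\,\E[Wg_\star(Z)]$.
\item Let $J_t=\frac1t\sum_{i\le t}\JS(P_i,Q_i)$. Every e-process satisfies $\limsup_t(\frac1t\log\cK_t-J_t)\le0$ almost surely. Also $\Gamma(\cG)\le\liminf_tJ_t$, with equality if one member of $\cG$ is a Bayes predictor in every round.
\end{enumerate}
\end{proposition}

The constants $2$ and $1-\log 2>0.3$ replace the constants $1$ and $1/4$ of \cite[Theorem~1]{PR}. By the third claim, no e-process grows at a rate above $\Gamma(\cG)$ when the law of $Z_t$ drifts but the Bayes predictor is a fixed member of $\cG$.

We say that $(\cK_t)$ \emph{matches the oracles of $\cG$} if, for every data sequence,
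\begin{equation}\label{eq:match}
\liminf_{t\to\infty}\frac1t\log\frac{\cK_t}{\cK_t^{g,\lambda}}\ge0
\qquad\text{for all } g\in\cG,\ \lambda\in[0,1).
\end{equation}
If each of countably many classes is matched by some process, their union is matched by any mixture of these processes with positive weights.

\paragraph{Three Kinds of Shattering.} The obstructions to testing are sequences of points on which the class can produce any signs. They differ in how much a point may depend on the earlier signs.

\begin{definition}\label{def:tree}
Let $\mathbf n=(n_1,n_2,\dots)$ be positive integers, $T_0=0$ and $T_k=n_1+\dots+n_k$. Block $k$ is the set $\{T_{k-1}+1,\dots,T_k\}$. An \emph{$\mathbf n$-tree} assigns to each $\sigma\in\pmo^\N$ points $x_t(\sigma)\in\cZ$ and levels $r_t(\sigma)\in[-1,1]$, $t\ge1$, which for $t$ in block $k$ depend only on $\sigma_1,\dots,\sigma_{T_{k-1}}$. The class $\cG$ \emph{shatters} the tree at scale $\gamma>0$ if for every $\sigma$ there is $g^\sigma\in\cG$ with
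\begin{equation}\label{eq:shatter}
\sigma_t\bigl(g^\sigma(x_t(\sigma))-r_t(\sigma)\bigr)\ge\gamma\qquad\text{for all }t\ge1 .
\end{equation}
It shatters the tree if it does so at some scale. The tree is an \emph{infinite Littlestone tree} if $n_k=1$ for all $k$, an \emph{infinite VCL (Vapnik--Chervonenkis--Littlestone) tree} if $n_k=k$ for all $k$, and an \emph{infinite sequence} if the points and levels do not depend on $\sigma$.
\end{definition}

Every infinite sequence is a VCL tree, and every VCL tree is a Littlestone tree. In \cite{BHMHY,HW} only the finite initial parts of a branch have to be realized. The difference matters here. Decision trees of unrestricted size realize all labelings of all finite sets, yet they shatter no infinite VCL tree in our sense.

\paragraph{Matching the Oracle.} Our main result makes no assumption on the drift or on a learning algorithm.

\begin{theorem}\label{thm:growth}
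Let $\cG$ be a class.
\begin{enumerate}[itemsep=0em]
\item Suppose that $\cG$ shatters no infinite VCL tree. Then some e-process matches the oracles of $\cG$. Under every stream in $H_1(\cG)$ it satisfies, almost surely,
\begin{equation}\label{eq:main}
\liminf_{t\to\infty}\frac1t\log\cK_t\ge\Gamma(\cG),
\qquad
\limsup_{\alpha\to0}\frac{\tau_\alpha}{\log(1/\alpha)}\le\frac1{\Gamma(\cG)} .
\end{equation}
The test $\tau_\alpha$ stops almost surely even if only $\limsup_t m_t(g)>0$ for some $g\in\cG$.
\item Suppose that $\cG$ shatters an infinite VCL tree. Then each of these three guarantees fails:
\begin{enumerate}[itemsep=0em]
\item For every e-process and all positive numbers $a_t\to\infty$, there is a stream in $H_1(\cG)$ under which $\liminf_t\cK_t/a_t=0$ almost surely.
\item For every family $(\tau_\alpha)_{\alpha\in(0,1)}$ of level-$\alpha$ tests and every $f:(0,1)\to(0,\infty)$, there is a stream in $H_1(\cG)$ under which $\limsup_{\alpha\to0}\tau_\alpha/f(\alpha)=\infty$ almost surely.
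\item Every level-$\alpha$ test has power at most $\alpha$ against some stream on which $\limsup_t m_t(g)>0$ for some $g\in\cG$.
\end{enumerate}
\end{enumerate}
\end{theorem}

So either the full oracle rate is attainable, or no rate of growth can be guaranteed, however slow. The first part combines with the known i.i.d.\ theory at no cost in the rate.

\begin{corollary}\label{cor:all}
Suppose that $\cG$ shatters no infinite VCL tree, and let $(\cK_t')$ be the wealth of Seq-C-2ST run with any learning algorithm. There is an e-process that satisfies~\eqref{eq:main} on $H_1(\cG)$, satisfies $\cK_t\ge\cK'_t/2$ for all $t$, and has $\frac1t\log\cK_t\to\JS(P,Q)$ almost surely on every i.i.d.\ stream.
\end{corollary}

The i.i.d.\ limit is the known optimum \cite{LC,R1}. Together with Proposition~\ref{prop:rates}, it shows that this test has the consistency of \cite[Theorem~2]{PR} and the growth guarantees of \cite[Theorem~1]{PR}, without the learnability assumptions of the former or the oracle of the latter. What is new is that~\eqref{eq:main} holds under every drift.

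The e-process in Theorem~\ref{thm:growth} refits past data. The next result says when this is necessary.

\begin{theorem}\label{thm:pred}
Let $\cG$ be a class.
\begin{enumerate}[itemsep=0em]
\item If $\cG$ shatters no infinite Littlestone tree, then some predictive wealth process~\eqref{eq:pred} matches the oracles of $\cG$, and hence satisfies~\eqref{eq:main}.
\item If $\cG$ shatters an infinite Littlestone tree, then for every test supermartingale and every $\alpha\in(0,1)$ there is a stream in $H_1(\cG)$ with $\Prob(\tau_\alpha<\infty)\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{example}[Thresholds]\label{ex:thr}
Let $g_\theta(z)=\mathrm{sign}(z-\theta)$ for $z,\theta\in[0,1]$, with $\mathrm{sign}(0)=1$. Put
\[
x_t(\sigma)=\tfrac12-\sum_{i<t}\sigma_i3^{-i},\qquad \theta(\sigma)=\tfrac12-\sum_{i\ge1}\sigma_i3^{-i}.
\]
Then $g_{\theta(\sigma)}(x_t(\sigma))=\sigma_t$, so an infinite Littlestone tree is shattered. No two points are shattered, so no VCL tree is. On the streams built from this tree in the proof of Theorem~\ref{thm:pred}, the average risk of $g_{\theta(\sigma)}$ tends to $1/4$. Whatever learning algorithm Seq-C-2ST uses, its power against one of them is at most $\alpha$. On all of them, the e-process of Theorem~\ref{thm:growth} grows at rate at least $\kl(1/4)>0.13$.
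\end{example}

Halfspaces, decision trees of unrestricted size and signs of ReLU networks of unrestricted size fall in the same regime. They contain thresholds, and they are countable unions of VC classes.

\paragraph{Consistency Alone.} If we give up rates, more classes become testable. Call $\cG$ \emph{closed} if its trace $\{(g(z_i))_{i\ge1}:g\in\cG\}$ is closed in $[-1,1]^\N$ for every sequence $(z_i)$. This holds whenever $\cG$ is closed in the topology of pointwise convergence.

\begin{theorem}\label{thm:cons}
Let $\cG$ be a class.
\begin{enumerate}[itemsep=0em]
\item If $\cG$ is a countable union of closed classes and shatters no infinite sequence, then some e-process tends to infinity almost surely under every stream in $H_1(\cG)$.
\item If $\cG$ shatters an infinite sequence, then every level-$\alpha$ test has power at most $\alpha$ against some stream in $H_1(\cG)$.
\end{enumerate}
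\end{theorem}

For a closed class the test is easy to describe. For each $j$ it watches the event that some classifier has kept an empirical margin of at least $1/j$ ever since time $j$. It waits until the observed instances make the probability of this event under random labels at most $4^{-j}$. It then collects $2^j$ if the event holds for the true labels. The substance of the proof is that the wait always ends.

\begin{proposition}\label{prop:sep}
There is a closed class that shatters an infinite VCL tree but no infinite sequence. For each $\alpha\in(0,1)$ there is a class $\cG$ that shatters no infinite sequence, but for which every nonrandomized level-$\alpha$ test has power at most $\alpha$ against some stream in $H_1(\cG)$.
\end{proposition}

Thus all four regimes in Table~\ref{tab} occur. Since the test in Theorem~\ref{thm:cons} is not randomized, the second claim shows that it needs the closedness condition. The examples in the first and last rows are checked at the end of Appendix~\ref{app:2st}.

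\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Infinite object shattered & Predictive tests & All tests & Examples\\
\hline
no Littlestone tree & oracle rate & oracle rate & countable classes, RKHS balls\\
Littlestone tree, no VCL tree & inconsistent & oracle rate & halfspaces, decision trees\\
VCL tree, no sequence & inconsistent & consistent, no rate & Proposition~\ref{prop:sep}\\
sequence & inconsistent & inconsistent & $1$-Lipschitz functions on $\R$\\
\hline
\end{tabular}
\caption{The best possible guarantee against $H_1(\cG)$. Consistency in the third row is for countable unions of closed classes.}\label{tab}
\end{table}

\begin{remark}[Drift that reacts to the labels]
Suppose that the null is enlarged so that the common law $P_t=Q_t$ may depend on all the past data. Predictive tests stay valid, but our refitting tests need not. The mixture of alternatives used to prove Theorem~\ref{thm:pred}(2) belongs to this larger null, so that lower bound then applies to all tests. For the larger null, consistency and the oracle rate are therefore both equivalent to the absence of a shattered infinite Littlestone tree.
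\end{remark}

\begin{remark}[Paired sampling]\label{rem:paired}
Suppose that each round reveals $(X_t,Y_t)\sim P_t\times Q_t$, as in \cite{SR,R1}. Our tests apply after discarding one of the two points at random. The second parts of Theorems~\ref{thm:growth}--\ref{thm:cons} remain true for procedures that use both points; see Appendix~\ref{app:2st}.
\end{remark}

\paragraph{Practical Test.} For a binary class of finite VC dimension, the classical counting argument gives an explicit version of Theorem~\ref{thm:growth}(1). Let $\widehat R_t$ be the smallest error rate of a member of $\cG$ on the first $t$ observations, and set
\begin{equation}\label{eq:erm}
\tau=\inf\bigl\{t\ge1:\ t\,\kl(\widehat R_t)\ge\log(1/\alpha)+(d+3)\log(t+1)\bigr\}.
\end{equation}

\begin{proposition}\label{prop:vc}
Let $\cG$ be $\pmo$-valued with VC dimension $d$. Then~\eqref{eq:erm} is a level-$\alpha$ test. Suppose that some $g\in\cG$ has $\frac1t\sum_{i\le t}\Prob(g(Z_i)\ne W_i)\le R<1/2$ for all $t\ge t_0\ge1$. Let $0<\varepsilon<1/2-R$, and let $n\ge t_0$ be an integer such that $t\,\kl(R+\varepsilon)\ge\log(1/\alpha)+(d+3)\log(t+1)$ for all $t\ge n$. Then $\E\tau\le n+1/(2\varepsilon^2)$. In particular, $\E\tau\le(1+o(1))\log(1/\alpha)/\kl(R)$ as $\alpha\to0$.
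\end{proposition}

The level is preserved if $\widehat R_t$ is replaced by the training error of any fitted member of $\cG$, since this can only delay stopping.

\section{Classification-based Independence Testing under Drift}\label{sec:it}

\paragraph{Setting.} Let $(X_t,Y_t)$, $t\ge1$, be independent observations in a product $\cX\times\cY$ of Polish spaces, with arbitrary laws. As in \cite{SKIT,PR}, round $t$ consists of two observations, $U_t=((X_{2t-1},Y_{2t-1}),(X_{2t},Y_{2t}))$. The null states that $X_t$ and $Y_t$ are independent for all $t$, and that the two observations in each round have the same $X$-marginal or the same $Y$-marginal. This is the condition under which the independence test of \cite[Appendix~C]{PR} is valid. For a class $\cG$ on $\cX\times\cY$, the payoff used in~\cite{PR} is
\[
g^\square\bigl((x,y),(x',y')\bigr)=\tfrac14\bigl(g(x,y)+g(x',y')-g(x,y')-g(x',y)\bigr).
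\]
Let $\cG^\square=\{g^\square:g\in\cG\}$, a class on $(\cX\times\cY)^2$. Define $m_t(g)$, $H_1(\cG)$, $\cK_t^{g,\lambda}$ and $\Gamma(\cG)$ as before, with $g^\square(U_t)$ in place of $W_tg(Z_t)$. If both observations in round $t$ have law $P_{XY}$, then $\E g^\square(U_t)=\frac12(\E_{P_{XY}}g-\E_{P_X\times P_Y}g)$.

\paragraph{Characterization.} The following result is proved in Appendix~\ref{app:it}.

\begin{theorem}\label{thm:it}
Theorems~\ref{thm:growth}--\ref{thm:cons} hold for independence testing, with the shattering and closedness conditions placed on $\cG^\square$, and with ``test supermartingale'' in place of ``predictive wealth process''. The tests use external randomization. If $\cG$ shatters no infinite VCL tree, then neither does $\cG^\square$, and the same holds for Littlestone trees.
\end{theorem}

For example, one sequential independence test attains the oracle rate of every decision tree and every ReLU classifier on $\R^p\times\R^q$, however the joint law drifts.

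\section{Conclusion}

For i.i.d.\ data, a test that learns its classifier can always do as well as one that is given it. Under drift this depends on the class, and three nested shattering conditions decide what is possible. For many standard classes the oracle rate is attainable, but only by tests that reconsider past data.

Our general results are first-order asymptotic statements, and the tests that prove them are not computationally efficient. The lower bounds use fast, worst-case drift and do not rule out good performance of predictive tests when the drift is slow. We leave open the characterization of consistency for classes that are not countable unions of closed classes.

\appendix

\section{Proofs}

\subsection{Auxiliary Results}

We use Ville's inequality, the Sauer--Shelah lemma and the following textbook facts~\cite{Kechris}. Every nonempty Polish space is a continuous image of $\N^\N$. Every Borel subset of a Polish space $S$ is the projection of a closed subset of $S\times\N^\N$. Projections of Borel sets are universally measurable, and so are compositions of universally measurable maps. A compact subset of a product of two compact metric spaces contains the graph of a Borel map defined on its projection. We also need three published theorems.

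\begin{proposition}[{\cite[Theorem~B.1]{BHMHY}}]\label{prop:game}
In round $k=1,2,\dots$ of a game, the first player picks an element of a Polish space $S_k$, and the second replies with an element of a countable set $S_k'$. Suppose that the set of plays won by the second player is coanalytic, and that each such play has a finite initial segment all of whose continuations are also won by the second player. Then either the first player has a winning strategy, or the second has a universally measurable winning strategy.
\end{proposition}

Both hypotheses hold if the second player's winning set is open in the product topology.

\begin{proposition}[{\cite[Theorem~1]{MV}}]\label{prop:mv}
There is an absolute constant $C$ with the following property. Let $H\subseteq[-1,1]^t$ be nonempty, $\delta\in(0,1)$ and $d\ge1$. Suppose that there are no coordinates $i_1,\dots,i_d$ and levels $s_1,\dots,s_d$ such that for each $y\in\pmo^d$ some $v\in H$ has $y_l(v_{i_l}-s_l)\ge\delta$ for all $l$. Then there is $V\subseteq H$ with $|V|\le(2/\delta)^{Cd}$ such that each $v\in H$ has some $v'\in V$ with $(\frac1t\sum_i(v_i-v_i')^2)^{1/2}\le C\delta$.
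\end{proposition}

\begin{proposition}[Rosenthal's dichotomy~\cite{Rosenthal}]\label{prop:ros}
A uniformly bounded sequence of real functions on a set $S$ has a subsequence $(f_l)$ with one of two properties. Either $(f_l)$ converges pointwise on $S$, or there are $a<b$ such that for all disjoint finite $I,J\subset\N$ some $v\in S$ has $f_l(v)>b$ for $l\in I$ and $f_l(v)<a$ for $l\in J$.
\end{proposition}

Finally, the mean value theorem gives, for $\lambda\in[0,1)$ and $v,v'\in[-1,1]^t$,
\begin{equation}\label{eq:lip}
\Bigl|\sum_{i\le t}\log(1+\lambda W_iv_i)-\sum_{i\le t}\log(1+\lambda W_iv'_i)\Bigr|\le\frac1{1-\lambda}\sum_{i\le t}|v_i-v_i'| .
\end{equation}
In the same way, $\frac1t\log\cK_t^{g,\lambda}$ is locally Lipschitz in $\lambda\in[0,1)$, uniformly in $t$. It therefore suffices to check~\eqref{eq:match} for rational $\lambda$.

\subsection{Supporting Lemmas}

The first lemma converts the absence of a shattered tree into countably many rules, each of which forbids a sign pattern. The rules never look at the labels. For $\gamma=1/j$ with $j\in\N$, let $\Lambda=\gamma\mathbb Z\cap[-1,1]$. We say that $g$ \emph{realizes} $y\in\pmo^d$ on $\xi=((x_l,r_l))_{l\le d}\in(\cZ\times\Lambda)^d$ if $y_l(g(x_l)-r_l)\ge\gamma$ for all $l$.

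\begin{lemma}\label{lem:avoid}
Suppose that $\cG$ shatters no $\mathbf n$-tree at scale $\gamma=1/j$. Then there is a countable set $\cC$ and, for each $c\in\cC$, integers $\ell_c\ge0$ and $d_c\in\{n_1,n_2,\dots\}$ and a universally measurable map
\[
\psi_c:\cZ^{\ell_c}\times(\cZ\times\Lambda)^{d_c}\to\pmo^{d_c},
\]
with the following property. For every $g\in\cG$ and $z\in\cZ^\N$ there is $c\in\cC$ such that $g$ does not realize $\psi_c(z_{1:\ell_c},\xi)$ on $\xi$ for any $\xi\in(\{z_1,z_2,\dots\}\times\Lambda)^{d_c}$. We call such a $c$ \emph{good} for $(g,z)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a game.} We may take $\Theta=\N^\N$. The set
\[
\{(\theta,x,r,y)\in\N^\N\times\cZ\times\Lambda\times\pmo:\ y(g_\theta(x)-r)\ge\gamma\}
\]
is Borel. Hence there is a closed set $F$ such that $y(g_\theta(x)-r)\ge\gamma$ if and only if $(\theta,x,r,y,u)\in F$ for some $u\in\N^\N$. We call $u$ a witness.

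Let $k(t)$ be the block that contains $t$. In round $k$, Nature announces $(x_t,r_t)\in\cZ\times\Lambda$ for all $t$ in block $k$, together with a list $D_k\in\N^{1+T_{k-1}}$. We name the entries of this list $\theta(k)$ and $u_t(k-k(t))$, $t\le T_{k-1}$. The tester replies with signs $y_t$ for all $t$ in block $k$. A complete play spells out sequences $\theta,u_1,u_2,\ldots\in\N^\N$. Note that Nature begins to spell $u_t$ only after $y_t$ has been played. Nature wins if $(\theta,x_t,r_t,y_t,u_t)\in F$ for every $t$.

Each of these tuples is a continuous function of the play, so the tester's winning set is open. Suppose that Nature had a winning strategy. Running it against the replies $y=\sigma$ would define an $\mathbf n$-tree, and the resulting $g_\theta$ would satisfy~\eqref{eq:shatter}. This is excluded. By Proposition~\ref{prop:game}, the tester has a universally measurable winning strategy $\Psi$.

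\textbf{Step 2: the rules.} An index $c$ consists of a round $k$, positions $i_t\in\N$ and levels $r_t\in\Lambda$ for $t\le T_{k-1}$, and lists $D_1,\dots,D_k$. There are countably many indices. Put $d_c=n_k$ and $\ell_c=\max_t i_t$, with $\ell_c=0$ if $k=1$. Let $\psi_c(z_{1:\ell_c},\xi)$ be the reply of $\Psi$ in round $k$ when Nature plays the pairs $(z_{i_t},r_t)$ in the first $k-1$ rounds, plays $\xi$ in round $k$, and uses the lists $D_1,\dots,D_k$.

\textbf{Step 3: some rule is good.} Fix $g=g_\theta$ and $z$, and suppose that no index is good. We build a play against $\Psi$ that uses only points of $z$, and in which Nature spells this $\theta$. Suppose that $k-1$ rounds have been played and that, for each $t\le T_{k-1}$, a witness $u_t$ with $(\theta,x_t,r_t,y_t,u_t)\in F$ has been fixed. These witnesses and $\theta$ determine $D_k$. Together with the earlier moves, this gives an index $c$. Since $c$ is not good, there is a tuple $\xi$ of points of $z$ and levels on which $g$ realizes $\psi_c(z_{1:\ell_c},\xi)$. Nature plays $(\xi,D_k)$. The reply of $\Psi$ is realized by $g$, so witnesses can be fixed for block $k$. Continuing forever gives a play that follows $\Psi$ and is won by Nature, a contradiction.
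\end{proof}

The second lemma shows that the waiting times in the test of Theorem~\ref{thm:cons} are finite. For $z\in\cZ^\N$ and integers $T\ge j\ge1$, let
\[
B_{j,T}(z)=\Bigl\{w\in\pmo^\N:\ \text{some } g\in\cG \text{ has }\sum_{i\le t}w_ig(z_i)\ge t/j\text{ for all } j\le t\le T\Bigr\},
\]
and let $p_{j,T}(z)$ be its probability under independent uniform signs. Membership depends only on $w_{1:T}$ and $z_{1:T}$. For fixed $w_{1:T}$, the set of $z_{1:T}$ for which it holds is the projection of a Borel set. Thus membership and $p_{j,T}$ are universally measurable.

\begin{lemma}\label{lem:null}
If $\cG$ is closed and shatters no infinite sequence, then $p_{j,T}(z)\to0$ as $T\to\infty$, for every $j$ and every $z$.
\end{lemma}

\begin{proof}
Let $S\subseteq[-1,1]^\N$ be the trace of $\cG$ on $z$. It is compact, and so is
\[
D=\Bigl\{(w,v)\in\pmo^\N\times S:\ \sum_{i\le t}w_iv_i\ge t/j\text{ for all }t\ge j\Bigr\}.
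\]
By compactness of $S$, the sets $B_{j,T}(z)$ decrease to the projection $B$ of $D$. Suppose that $B$ has probability $p>0$. Choose a Borel map $w\mapsto v(w)$ with $(w,v(w))\in D$ for $w\in B$, and put $v(w)=0$ for $w\notin B$. Then $\frac1t\sum_{i\le t}\E[w_iv_i(w)]\ge p/j$ for all $t\ge j$. Hence
\begin{equation}\label{eq:corr}
\E[w_iv_i(w)]\ge\frac p{2j}\qquad\text{for all $i$ in an infinite set } L .
\end{equation}
Apply Proposition~\ref{prop:ros} to the coordinate functions $v\mapsto v_i$ on $S$, $i\in L$, and let $(i_l)$ be the resulting subsequence.

Suppose that the second alternative holds. By compactness, for every $\sigma\in\pmo^\N$ some $v\in S$ has $v_{i_l}\ge b$ whenever $\sigma_l=1$ and $v_{i_l}\le a$ whenever $\sigma_l=-1$. Then $\cG$ shatters the sequence $(z_{i_l})$, with levels $(a+b)/2$, at scale $(b-a)/2$. This is excluded.

Therefore $v_{i_l}(w)$ converges for every $w$ to a bounded Borel function $v_\infty(w)$. Now
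\[
\E[w_{i_l}v_{i_l}(w)]\le\E|v_{i_l}(w)-v_\infty(w)|+\E[w_{i_l}v_\infty(w)] .
\]
The first term tends to zero by bounded convergence. The second tends to zero by Bessel's inequality, since the $w_i$ are orthonormal. This contradicts~\eqref{eq:corr}.
\end{proof}

The last lemma contains all the lower bounds. We state it so that it covers each of our sampling schemes.

\begin{lemma}\label{lem:lower}
Consider a testing problem with independent rounds whose null contains all products of laws from a family $\mathcal N$ of single-round laws. Let $\cG$ be a class on $\cZ$. Suppose that each $g\in\cG$ has a single-round payoff, and define $m_t(g)$ and $H_1(\cG)$ from its expectations as in~\eqref{eq:alt}. Suppose that there are $\kappa>0$, real numbers $(c_g)_{g\in\cG}$ and single-round laws $A_x^s$, for $x\in\cZ$ and $s\in\pmo$, such that
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item $A_x^0:=\frac12(A_x^1+A_x^{-1})$ belongs to $\mathcal N$;
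\item the expected payoff of $g$ under $A_x^s$ is $\kappa s(g(x)-c_g)$.
\end{enumerate}
Then the second parts of Theorems~\ref{thm:growth}, \ref{thm:pred} and~\ref{thm:cons} hold for this problem.
\end{lemma}

\begin{proof}
External randomness can be appended to each round without affecting (i) and (ii). Note that $A_x^s\le2A_x^0$.

Given a tree shattered at scale $\gamma$, let $\bA_\sigma=\bigotimes_tA^{\sigma_t}_{x_t(\sigma)}$. For each fixed $\sigma$ this law has independent rounds. By (ii) and~\eqref{eq:shatter}, under $\bA_\sigma$,
\[
m_t(g^\sigma)\ge\kappa\gamma+\frac\kappa t\sum_{i\le t}\sigma_ir_i(\sigma)-\frac{\kappa\,c_{g^\sigma}}t\sum_{i\le t}\sigma_i .
\]
Draw $\sigma$ uniformly at random. Since $r_i(\sigma)$ depends only on earlier signs, both sums are martingales with bounded increments, and so they are $o(t)$ almost surely. Hence $\bA_\sigma\in H_1(\cG)$ for almost every $\sigma$. Let $\overline\Prob$ be the joint law of $\sigma$ and of data drawn from $\bA_\sigma$. If $\overline\Prob(\tau<\infty)\le\alpha$, then $\bA_\sigma(\tau<\infty)\le\alpha$ for a set of $\sigma$ of positive probability, and thus for some $\bA_\sigma\in H_1(\cG)$. Likewise, an event of $\overline\Prob$-probability one has probability one under some $\bA_\sigma\in H_1(\cG)$.

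\textbf{Theorem~\ref{thm:cons}(2).} For an infinite sequence, the law of the data under $\overline\Prob$ is $\bigotimes_tA^0_{x_t}$. This is a null law, so $\overline\Prob(\tau<\infty)\le\alpha$.

\textbf{Theorem~\ref{thm:pred}(2).} Fix $\sigma_1,\dots,\sigma_{t-1}$, which determine $x_1,\dots,x_t$. The supermartingale property under a null law that begins with $\bigotimes_{i\le t}A^0_{x_i}$ gives
\[
\int\cK_t(h,o)\,A^0_{x_t}(do)\le\cK_{t-1}(h)
\]
for $\bigotimes_{i<t}A^0_{x_i}$-almost every history $h$. Since $A^s_x\le2A^0_x$, this also holds for $\bigotimes_{i<t}A^{\sigma_i}_{x_i}$-almost every $h$. Under $\overline\Prob$, given $\sigma_1,\dots,\sigma_{t-1}$ and $h$, the sign $\sigma_t$ is uniform, so round $t$ has law $A^0_{x_t}$. Thus $(\cK_t)$ is a nonnegative supermartingale under $\overline\Prob$. Ville's inequality gives $\overline\Prob(\tau_\alpha<\infty)\le\alpha$.

\textbf{Theorem~\ref{thm:growth}(2a) and (2b).} A shattered VCL tree yields a shattered $\mathbf n$-tree for every $\mathbf n$. Indeed, choose $k_1<k_2<\cdots$ with $k_l\ge n_l$, keep the first $n_l$ positions of block $k_l$, and fix all the other signs to $1$.

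In an $\mathbf n$-tree, condition on $\sigma_1,\dots,\sigma_{T_{k-1}}$. This fixes $x_1,\dots,x_{T_k}$, and the first $T_k$ rounds have law
\[
\bigotimes_{t\le T_{k-1}}A_{x_t}^{\sigma_t}\otimes\bigotimes_{T_{k-1}<t\le T_k}A^0_{x_t}\ \le\ 2^{T_{k-1}}\bigotimes_{t\le T_k}A^0_{x_t}.
\]
Consequently $\overline\E\,\cK_{T_k}\le2^{T_{k-1}}$ for every e-process, and $\overline\Prob(\tau_\alpha\le T_k)\le2^{T_{k-1}}\alpha$ for every level-$\alpha$ test $\tau_\alpha$.

For (2a), choose $T_k>T_{k-1}$ recursively with $a_{T_k}\ge2^{k+T_{k-1}}$. Then $\sum_k\cK_{T_k}/a_{T_k}$ has finite mean, so its terms tend to zero almost surely. For (2b), put $\alpha_k=2^{-k-T_{k-1}}$ and choose $T_k>T_{k-1}$ with $T_k\ge kf(\alpha_k)$. By the Borel--Cantelli lemma, almost surely $\tau_{\alpha_k}>kf(\alpha_k)$ for all large $k$.

\textbf{Theorem~\ref{thm:growth}(2c).} We lay out parts of the VCL tree along one deterministic sequence $((z_t,\rho_t))_{t\ge1}$ of points and levels. Partition $\N$ into consecutive finite nonempty intervals $I_1,I_2,\dots$ with $|I_l|\ge l(|I_1|+\dots+|I_{l-1}|)$. Keep a first-in, first-out queue of finite sign strings, which initially holds the empty string. At step $l$, remove the first string. Extend it by ones to a string $u$ of length $T_{k-1}$, for some $k\ge|I_l|$. The string $u$ determines the $k$ points and levels of block $k$. Assign the first $|I_l|$ of them to the times in $I_l$. For each $y\in\pmo^{I_l}$, add to the queue the string $u$ followed by $y$. Every string in the queue is removed after finitely many steps.

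Now fix $\sigma\in\pmo^\N$. Its restriction to $I_1$ selects one of the strings added at step $l_1=1$. That string is removed at some step $l_2$, at which the restriction of $\sigma$ to $I_{l_2}$ selects an extension, and so on. The selected strings form a branch of the VCL tree. The classifier $g$ of that branch satisfies $\sigma_t(g(z_t)-\rho_t)\ge\gamma$ for all $t\in I_{l_1}\cup I_{l_2}\cup\cdots$. Under $\bigotimes_tA^{\sigma_t}_{z_t}$, if $t$ is the last time in a selected interval $I$, then
\[
m_t(g)\ge\frac\kappa t\Bigl(\gamma|I|-2(t-|I|)+\sum_{i\le t}\sigma_i\rho_i-c_g\sum_{i\le t}\sigma_i\Bigr).
\]
Along these times $|I|/t\to1$. Hence $\limsup_tm_t(g)\ge\kappa\gamma$ for almost every $\sigma$. The average of these laws over $\sigma$ is the null law $\bigotimes_tA^0_{z_t}$. So the power is at most $\alpha$ for a set of $\sigma$ of positive probability, which proves the claim.
\end{proof}

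\subsection{Proofs for Section~\ref{sec:2st}}\label{app:2st}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
We have $\frac1t\E\log\cK_t^{g,\lambda}\le\lambda m_t(g)$ for all $\lambda$, and $\frac1t\E\log\cK_t^{g,\lambda}\ge\lambda m_t(g)-\lambda^2$ for $\lambda\le1/2$. This gives the equivalence.
\begin{enumerate}[itemsep=0em]
\item The rate of the oracle $(g,\lambda)$ is $(1-R)\log(1+\lambda)+R\log(1-\lambda)$. It tends to $\kl(R)$ as $\lambda\uparrow1-2R$. The second inequality is Pinsker's.
\item The function $(u-\log(1+u))/u^2$ is decreasing on $(-1,\infty)$. Hence $\log(1+v/2)\ge v/2-(\log2-\frac12)v^2$ for $|v|\le1$. The risk of $sg_\star$ over $s\in[0,1]$ is smallest at $s=1$, so $\E g_\star^2(Z)\le\E[Wg_\star(Z)]$. Take $\lambda=1/2$ and $v=Wg_\star(Z)$.
\item The product $L_t=\prod_{i\le t}(1+W_ib_i(Z_i))$ is the likelihood ratio of the stream against the null stream with common laws $(P_i+Q_i)/2$. Thus $\E[\cK_t/L_t]\le1$ for every e-process. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\cK_t\le t^2L_t$ for all large $t$. The terms of $\log L_t$ are independent. They have uniformly bounded second moments, because $u\log^2u$ is bounded on $(0,2]$. So $\frac1t\log L_t-J_t\to0$ almost surely, which proves the first claim.

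Jensen's inequality applied to $\cK^{g,\lambda}_t/L_t$ gives $\Gamma(\cG)\le\liminf_tJ_t$. If $g=b_t$ for all $t$, then $\log(1+\lambda v)\ge\lambda\log(1+v)$ gives $\Gamma(\cG)\ge\lambda\liminf_tJ_t$ for all $\lambda\in(0,1)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(1)]
\textbf{Step 1: covers that ignore the labels.} For each $j\ge3$, apply Lemma~\ref{lem:avoid} with $n_k=k$ and $\gamma=1/j$, and call the index set $\cC_j$. Fix $c\in\cC_j$, write $d=d_c$, and let $t\ge\max(\ell_c,1)$. Let $H_t^{j,c}$ be the set of $v\in[-1,1]^t$ such that, for all $i_1,\dots,i_d\le t$ and $r_1,\dots,r_d\in\Lambda$,
\begin{equation}\label{eq:H}
\min_{l\le d}y_l(v_{i_l}-r_l)<\gamma,\qquad\text{where } y=\psi_c\bigl(Z_{1:\ell_c},((Z_{i_l},r_l))_{l\le d}\bigr).
\end{equation}
If this set is nonempty, it satisfies the hypothesis of Proposition~\ref{prop:mv} with $\delta=2\gamma$. To see this, suppose that coordinates $i_l$ and levels $s_l$ violate the hypothesis. The levels lie in $[-1,1]$, so there are $r_l\in\Lambda$ with $|r_l-s_l|\le\gamma$. For the pattern $y$ in~\eqref{eq:H}, some $v\in H_t^{j,c}$ has $y_l(v_{i_l}-s_l)\ge2\gamma$ for all $l$. Then $y_l(v_{i_l}-r_l)\ge\gamma$ for all $l$, which contradicts~\eqref{eq:H}.

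Hence there is a set $V_t^{j,c}\subseteq[-1,1]^t$ of at most $j^{Cd}$ vectors such that each $v\in H_t^{j,c}$ has some $v'\in V_t^{j,c}$ with $\sum_{i\le t}|v_i-v_i'|\le2Ct/j$. Put $V_t^{j,c}=\{0\}$ if $H_t^{j,c}$ is empty or $t<\ell_c$. The set $H_t^{j,c}$ depends on the data only through a finite table of values of $\psi_c$. Fixing one cover for each possible table makes $V_t^{j,c}$ a universally measurable function of $Z_1,\dots,Z_t$.

\textbf{Step 2: the e-process.} Let $\pi$ be a strictly positive probability mass function on the triples $(j,c,\lambda)$ with $j\ge3$, $c\in\cC_j$ and $\lambda\in\mathbb Q\cap[0,1)$. Define
\[
E_t=\sum_{j,c,\lambda}\frac{\pi(j,c,\lambda)}{|V_t^{j,c}|}\sum_{v\in V_t^{j,c}}\ \prod_{i\le t}(1+\lambda W_iv_i),
\qquad
\cK_t=\sum_{s=1}^t\frac{E_s}{s(s+1)} .
\]
Under $H_0$ the labels are independent uniform signs given $(Z_i)_{i\ge1}$, so $\E E_t=1$. Thus $(\cK_t)$ is nondecreasing and its limit has mean one. It is therefore an e-process.

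\textbf{Step 3: growth.} Fix a data sequence, $g\in\cG$, a rational $\lambda\in[0,1)$ and $j\ge3$. Let $c\in\cC_j$ be good for $(g,(Z_i)_{i\geq1})$. Then $(g(Z_i))_{i\le t}\in H_t^{j,c}$ for all $t\ge\max(\ell_c,1)$. By~\eqref{eq:lip},
\[
\log\cK_t\ge\log\cK_t^{g,\lambda}-\frac{2Ct}{j(1-\lambda)}-\log\frac{t(t+1)\,j^{Cd_c}}{\pi(j,c,\lambda)} .
\]
Divide by $t$, let $t\to\infty$, and then let $j\to\infty$. This proves~\eqref{eq:match}.

Under any stream, the terms of $\log\cK_t^{g,\lambda}$ are independent and bounded. So $\frac1t(\log\cK_t^{g,\lambda}-\E\log\cK_t^{g,\lambda})\to0$ almost surely. Applying this along a sequence of pairs $(g,\lambda)$ whose rates tend to $\Gamma(\cG)$ gives the first bound in~\eqref{eq:main}. If $0<\Gamma'<\Gamma(\cG)$, then $\cK_t\ge e^{\Gamma't}$ for all $t\geq t_1$, where $t_1$ is almost surely finite. Hence $\tau_\alpha\le\max\{t_1,\lceil\log(1/\alpha)/\Gamma'\rceil\}$, which gives the second bound. Finally, suppose that $m=\limsup_tm_t(g)>0$, and take $\lambda=m/2$. Then $\limsup_t\frac1t\log\cK_t\ge\lambda m-\lambda^2>0$ almost surely, so the test stops.
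\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}(1)]
For each $j\ge1$, apply Lemma~\ref{lem:avoid} with $n_k=1$ and $\gamma=1/j$, and call the index set $\cC_j$. Now $d_c=1$ for all $c$. For $t>\ell_c$ and $x\in\cZ$, let
\[
I=\bigl\{v\in[-1,1]:\ \psi_c(Z_{1:\ell_c},(x,r))\cdot(v-r)<\gamma\text{ for all }r\in\Lambda\bigr\}.
\]
This set has diameter at most $3\gamma$. Indeed, if $v,v'\in[-1,1]$ and $v'-v\ge3\gamma$, then some $r\in\Lambda$ lies in $[v+\gamma,v'-\gamma]$. The value $\psi_c=1$ at this $r$ excludes $v'$, and the value $-1$ excludes $v$.

Let $h_t^{j,c}(x)$ be a point of $I$, chosen as a function of the finitely many signs that define $I$. Put $h_t^{j,c}(x)=0$ if $I$ is empty or $t\le\ell_c$. The function $h_t^{j,c}$ is determined by the first $t-1$ rounds. With a strictly positive probability mass function $\pi$ as in the previous proof, set
\[
\cK_t=\sum_{j,c,\lambda}\pi(j,c,\lambda)\prod_{i\le t}\bigl(1+\lambda W_ih_i^{j,c}(Z_i)\bigr).
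\]
This has the form~\eqref{eq:pred}, where $g_t$ is the average of the functions $\lambda h_t^{j,c}$ with weights proportional to the terms of $\cK_{t-1}$. If $c\in\cC_j$ is good for $(g,(Z_i)_{i\ge1})$, then $g(Z_t)$ belongs to the set $I$ for $x=Z_t$. So $|h_t^{j,c}(Z_t)-g(Z_t)|\le3/j$ for $t>\ell_c$. By~\eqref{eq:lip},
\[
\log\cK_t\ge\log\cK_t^{g,\lambda}-\frac{\ell_c+3t/j}{1-\lambda}+\log\pi(j,c,\lambda).
\]
This implies~\eqref{eq:match}, and~\eqref{eq:main} follows as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}(1)]
By mixing over the closed subclasses, we may assume that $\cG$ is closed. Write $Z=(Z_i)_{i\ge1}$ and $W=(W_i)_{i\ge1}$, and define
\[
S_j=\min\{T\ge j:\ p_{j,T}(Z)\le4^{-j}\},\qquad
\cK_t=\sum_{j\ge1}2^j\,\mathbf 1\{S_j\le t,\ W\in B_{j,S_j}(Z)\}.
\]
Each $S_j$ is a stopping time that depends only on $Z$. It is finite for every $Z$, by Lemma~\ref{lem:null}. The process $(\cK_t)$ is adapted and nondecreasing. Under $H_0$ we have $\E[\lim_t\cK_t\mid Z]\le\sum_j2^j4^{-j}=1$, so it is an e-process.

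Under a stream in $H_1(\cG)$, the strong law gives $\liminf_t\frac1t\sum_{i\le t}W_ig(Z_i)>0$ almost surely for some $g\in\cG$. On this event, for all large $j$, we have $W\in B_{j,T}(Z)$ for every $T\ge j$. Thus $\cK_{S_j}\ge2^j$ for all large $j$, and $\cK_t\to\infty$.
\end{proof}

\begin{proof}[Proof of the second parts of Theorems~\ref{thm:growth}--\ref{thm:cons} and of Remark~\ref{rem:paired}]
Fix $z_0\in\cZ$. Under $A_x^s$, let $W$ be uniform, and let $Z=x$ if $W=s$ and $Z=z_0$ otherwise. Under $A^0_x$, the instance $Z$ has law $\nu_x=\frac12(\delta_x+\delta_{z_0})$ and is independent of $W$, so $A^0_x$ is a null law. The mean of $Wg(Z)$ under $A_x^s$ is $\frac s2(g(x)-g(z_0))$. Lemma~\ref{lem:lower} applies with $\kappa=1/2$ and $c_g=g(z_0)$.

For paired sampling, $m_t(g)$ is the average mean of the payoff $\frac12(g(X)-g(Y))$. Take $A_x^1=\delta_x\times\nu_x$ and $A_x^{-1}=\delta_{z_0}\times\nu_x$. Then $A^0_x=\nu_x\times\nu_x$, and Lemma~\ref{lem:lower} applies with $\kappa=1/4$ and $c_g=g(z_0)$.
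\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\cG_0$ consist of the simple functions with rational values in $[-1,1]$ over a countable algebra that generates the Borel sets of $\cZ$. Distinct branches of a shattered tree require distinct classifiers, as one sees at the first sign where they differ. So the countable class $\cG_0$ shatters no tree. Let $\cK_t$ be $\cK_t'/2$ plus a quarter of each of the e-processes that Theorem~\ref{thm:growth} provides for $\cG$ and for $\cG_0$. The first two claims are immediate.

On an i.i.d.\ stream, the Bayes predictor $b$ is a limit of members of $\cG_0$ in $L^1(P+Q)$. By~\eqref{eq:lip},
\[
\Gamma(\cG_0)\ge\E\log(1+\lambda Wb(Z))\ge\lambda\,\JS(P,Q)\qquad\text{for all }\lambda\in(0,1).
\]
Since $(\cK_t)$ matches the oracles of $\cG_0$, we get $\liminf_t\frac1t\log\cK_t\ge\JS(P,Q)$ almost surely. Proposition~\ref{prop:rates}(3) gives the matching upper bound.
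\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
We first show that a class shatters no infinite sequence if the supports of any two distinct members have a finite intersection. Suppose that it shatters $((x_t,r_t))_{t\geq1}$. The points are distinct: if $x_s=x_t$ with $s\neq t$ and $r_s\ge r_t$, then the signs $\sigma_s=1$, $\sigma_t=-1$ cannot be realized. For even $t$, fix $\sigma_t=1$ if $r_t\ge0$ and $\sigma_t=-1$ otherwise. This forces $g^\sigma(x_t)\ne0$ for all even $t$. So $g^\sigma$ is the same function for all choices of the odd signs, which is impossible.

For the first claim, use the blocks $n_k=k$. Let $\cZ$ be the countable set of pairs $(t,u)$ with $t\in\N$ and $u\in\pmo^{T_{k(t)-1}}$. Put $x_t(\sigma)=(t,\sigma_{1:T_{k(t)-1}})$. Let $g^\sigma(x_t(\sigma))=\sigma_t$ for all $t$, and let $g^\sigma=0$ elsewhere. This class shatters an infinite VCL tree. It is closed, because $\sigma\mapsto g^\sigma(z)$ is continuous for each $z$ and $\pmo^\N$ is compact. Distinct members have finitely many support points in common, so no infinite sequence is shattered.

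For the second claim, let $\cZ$ be the set of finite binary strings, and let $z_0$ be the empty string. A nonrandomized test is the hitting time of a subset of the countable set of finite data records. After enumerating the records, we can index these tests as $\tau^a$, $a\in\{0,1\}^\N$. Let $\beta(a,\sigma)$ be the probability that $\tau^a<\infty$ under $\bigotimes_tA^{\sigma_t}_{a_{1:t}}$, where $A^s_x$ are the laws of $(Z,W)$ defined above. The probability that $\tau^a\le t$ is locally constant in $(a,\sigma)$. Hence $\beta$ is lower semicontinuous, and $D=\{\beta\le\alpha\}$ is compact.

Choose a Borel map $\varphi:\{0,1\}^\N\to\pmo^\N$ with $(a,\varphi(a))\in D$ for all $a$ in the projection of $D$. Let $g_a(a_{1:t})=\varphi(a)_t$ for $t\ge1$, and let $g_a=0$ elsewhere. The class $\cG=\{g_a\}$ shatters no infinite sequence, by the first paragraph. If $\tau^a$ has level $\alpha$, then the average of $\beta(a,\sigma)$ over $\sigma$ is at most $\alpha$, so $a$ lies in the projection of $D$. Under the stream with $\sigma=\varphi(a)$, the power of $\tau^a$ is at most $\alpha$, while $m_t(g_a)=1/2$ for all $t$.
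\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vc}]
Given $Z_1,\dots,Z_t$, the class produces at most $(t+1)^d$ labelings. Under $H_0$, the number of errors of each one is binomial with parameters $t$ and $1/2$. Also $\binom tk2^{-t}e^{t\,\kl(k/t)}\le1$ for each $k$. Therefore $\E e^{t\,\kl(\widehat R_t)}\le(t+1)^{d+1}$. Markov's inequality and a union bound give $\Prob(\tau<\infty)\le\alpha\sum_{t\ge1}(t+1)^{-2}\le\alpha$.

Under the stated alternative, for $t\ge n$, the event $\tau>t$ forces the error rate of $g$ on the first $t$ observations to exceed $R+\varepsilon$. By Hoeffding's inequality this has probability at most $e^{-2t\varepsilon^2}$. Summing over $t\ge n$ gives $\E\tau\le n+1/(2\varepsilon^2)$. For fixed $\varepsilon$ one can take $n=(1+o(1))\log(1/\alpha)/\kl(R+\varepsilon)$ as $\alpha\to0$. Letting $\varepsilon\to0$ gives the last claim.
\end{proof}

\paragraph{The Remaining Examples in Table~\ref{tab}.} Countable classes were treated in the proof of Corollary~\ref{cor:all}. Suppose that the unit ball of an RKHS with kernel $k$, where $k(z,z)\le1$, shatters a Littlestone tree at scale $\gamma$. Summing~\eqref{eq:shatter} and averaging over $\sigma$ gives $\gamma t\le\E\|\sum_{i\le t}\sigma_ik(x_i(\sigma),\cdot)\|\le\sqrt t$ for all $t$, which is impossible. The $1$-Lipschitz functions $\R\to[-1,1]$ shatter the sequence $x_t=2t$, $r_t=0$, at scale one.

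\subsection{Proofs for Section~\ref{sec:it}}\label{app:it}

\begin{proof}[Proof of Theorem~\ref{thm:it}]
\textbf{Step 1: the tests.} Let $\iota((x,y),(x',y'))=((x,y'),(x',y))$. Let $\widetilde U_t$ be $U_t$ with its two observations listed in a uniformly random order. Under the null, $\iota(\widetilde U_t)$ has the same law as $\widetilde U_t$. If the $Y$-marginals agree, this holds already for $U_t$, and $\iota$ commutes with reordering. If the $X$-marginals agree, the law of $U_t$ is invariant under exchanging the two $X$'s. That exchange is $\iota$ followed by a reversal of the order, and the reversal is absorbed by the random ordering.

Draw an independent uniform sign $W_t$. Put $Z_t=\widetilde U_t$ if $W_t=1$, and $Z_t=\iota(\widetilde U_t)$ otherwise. Then $((Z_t,W_t))_{t\geq1}$ is a stream on $(\cX\times\cY)^2$, and it is a null stream under the independence null. The function $g^\square$ is unchanged by reordering and changes sign under $\iota$, so $W_tg^\square(Z_t)=g^\square(U_t)$. The margins and oracles of $\cG$ in the independence problem are therefore those of $\cG^\square$ in this two-sample problem. Apply the first parts of Theorems~\ref{thm:growth}--\ref{thm:cons} to $\cG^\square$. The resulting processes remain valid in the filtration of the original data and the coins. Two of them are nondecreasing, and for the predictive one it suffices that $(Z_t,W_t)$ is independent of all earlier data and coins.

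\textbf{Step 2: the lower bounds.} For $u=((x,y),(x',y'))$, let
\[
\mu_u^1=\tfrac12(\delta_{(x,y)}+\delta_{(x',y')}),\qquad
\mu_u^{-1}=\tfrac12(\delta_{(x,y')}+\delta_{(x',y)}),\qquad
\mu_u^0=\tfrac12(\mu_u^1+\mu_u^{-1}).
\]
The three laws have the same marginals, and $\mu_u^0$ is the product of these marginals. Take $A_u^s=\mu_u^s\times\mu_u^0$. Then $A^0_u=\mu^0_u\times\mu^0_u$ is a null law for one round. Under $A_u^s$, the second observation and both crossed pairs have law $\mu^0_u$. The expected payoff is therefore $\frac14(\E_{\mu_u^s}g-\E_{\mu_u^0}g)=\frac s4\,g^\square(u)$. Lemma~\ref{lem:lower} applies to $\cG^\square$ with $\kappa=1/4$ and $c_{g^\square}=0$.

\textbf{Step 3: from $\cG$ to $\cG^\square$.} A sequence in $(\cX\times\cY)^2$ determines four sequences in $\cX\times\cY$, one for each term of $g^\square$. Suppose that $\cG$ shatters no infinite VCL tree. For each $j$ and each $(c_1,\dots,c_4)\in\cC_j^4$, build the cover $V_t^{j,c_l}$ of the proof of Theorem~\ref{thm:growth} on the $l$-th sequence. Form all the vectors $\frac14(v^1+v^2-v^3-v^4)$ with $v^l\in V_t^{j,c_l}$. Their number is bounded in $t$. If each $c_l$ is good for $g$ and the $l$-th sequence, then for all large $t$ one of these vectors is within $\ell_1$-distance $2Ct/j$ of the values of $g^\square$. Steps 2 and 3 of that proof now give a two-sample e-process that matches the oracles of $\cG^\square$. By Theorem~\ref{thm:growth}(2), $\cG^\square$ shatters no infinite VCL tree. For Littlestone trees, combine the four predictors $h_t^{j,c_l}$ in the same way and use Theorem~\ref{thm:pred}(2).
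\end{proof}

\end{document}
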